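# Self-Distillation Reduces Deep ReLU Networks to a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-distillation a model is retrained, round after round, on its own predictions. Mobahi, Farajtabar and Bartlett showed that for regression in a Hilbert space this loop acts like a power iteration and leaves fewer and fewer basis functions in the solution. Their analysis needs a fixed kernel and the squared loss, and it has remained unclear what the loop does to a network that learns its features. We answer this question for ReLU networks of any depth and any finite width, trained with weight decay under the squared or the cross-entropy loss. The students need not be global minimizers. Suppose ties are broken by random perturbations of arbitrarily small total size. Then, for almost every set of inputs and every nonzero initial teacher, all but finitely many students are *exactly a single neuron*: every weight matrix has rank one. The direction of this neuron converges to a member of a finite list that depends on the inputs alone. One round of training cannot reproduce this effect in general, however strong its weight decay. For wide two-layer networks, and for every atomic norm, we also prove an explicit polynomial rate.

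## 1 Introduction

**Self-Distillation.** Knowledge distillation fits a student model to the outputs of a teacher [Hinton et al., 2015]. When both have the same architecture, the student can teach the next generation, and the first few generations often improve [Furlanello et al., 2018]. Mobahi et al. [2020] explained this as amplified regularization. For kernel regression they proved that the rounds suppress the eigenfunctions with small eigenvalues, so that only one would survive if the process could go on forever. They observed the predicted rise and fall of accuracy in deep networks. They left cross-entropy and other regularizers as open directions.

**Existing Theory.** Later work has given a detailed picture of repeated self-distillation with fixed features. It covers mixing with the true labels [Borup and Andersen, 2021], label noise and softmax outputs [Das and Sanghavi, 2023; Jeong and Chung, 2024], and optimal risk in linear regression [Pareek et al., 2024; Dang et al., 2026; Lecoiu et al., 2026]. Allen-Zhu and Li [2023] treat feature learning, for one round, a two-layer network and a structured data distribution. We know of no result that identifies the outcome of repeated self-distillation in a deep network. There each student chooses its own basis, so it is not even clear what should become sparse.

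**Related Ideas.** For *convex* homogeneous functionals, gradient flows and proximal power methods have a monotone Rayleigh quotient and approach nonlinear eigenvectors [Bungert and Burger, 2020; Bungert et al., 2021]. Our Proposition 3 is a nonconvex version of that monotonicity. It does not imply sparsity, because a nonlinear eigenvector can have several neurons. Low-rank biases of a single training run have been traced to depth [Timor et al., 2022], to weight decay [Galanti et al., 2022; Xu et al., 2026], and to small initialization [Kumar and Haupt, 2025]. The last of these works characterizes rank-one stationary points of the correlation with a *fixed* target. Our use of rare perturbations to leave saddles follows Jin et al. [2017], and our finite-length argument follows Attouch and Bolte [2009].

**Contributions.** We show that the quantity self-distillation limits in a deep network is the **number of distinct neurons**.

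- Without any perturbation, the predictions concentrate near one eigenvalue of the student's own tangent kernel, at an explicit rate (Theorem 4).
- With arbitrarily small tie-breaking, the network becomes **exactly one neuron after finitely many rounds** (Theorem 8, the main result). This holds at every depth and width, for any number of classes, and for both losses.
- For wide two-layer networks and all atomic norms, the neurons merge at an **explicit polynomial rate** (Theorem 10).
- On an open set of datasets, **no amount of weight decay** produces a single neuron in one round (Proposition 11).

The number of rounds in Theorem 8 is not explicit. Our results describe where the loop takes a network, and they do not quantify the test accuracy gained in the first rounds.

**Organization.** Section 2 defines the training problem. Section 3 presents the results in small steps. Section 4 solves a toy case, which also shows that ties must be broken. All remaining proofs are in the appendices.

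## 2 Problem Setup

Norms are Euclidean or Frobenius unless marked otherwise, and $\sigma(z)=\max(z,0)$. The inputs $x_1,\dots,x_K\in\mathbb R^d$ are the rows of $X$, and $B\triangleq\|X\|_{\rm op}$. A network of depth $L\ge2$ with weights $\theta=(W_1,\dots,W_L)$ computes

$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^Q .$$

The widths are arbitrary, and $H$ is the total number of hidden neurons. Let $F(\theta)\in\mathbb R^{K\times Q}$ collect the predictions on the inputs. We define the **size** and the **efficiency** of a network by

$$N(\theta)\triangleq\prod_\ell\|W_\ell\|,\qquad \rho(\theta)\triangleq\frac{\|F(\theta)\|}{N(\theta)}\le B .$$

To *normalize* a network is to rescale each layer to norm one.

The loss $\mathcal L(y,f)$ is either $\|y-f\|^2$ or the cross-entropy loss $\sum_k{\rm KL}({\rm softmax}(y_k)\,\|\,{\rm softmax}(f_k))$. In the second case we always take the columns of $W_L$ to sum to zero. Centering them leaves the loss unchanged and can only lower the weight norm.

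### 2.1 Training a Student

We use the constrained form of regularized training from Mobahi et al. [2020], with weight decay as the regularizer. Given a teacher with predictions $y\ne0$, the training problem is

$$\min_\theta\ \|\theta\|^2\quad\text{s.t.}\quad \mathcal L(y,F(\theta))\le\eta^2\,\mathcal L(y,0). \tag{1}$$

The relative tolerance $\eta$ lies in $(0,1)$ for the squared loss and in $(0,\frac12]$ for cross-entropy. It may change from round to round. With constant $\eta$ the process runs forever. The choice $\eta=\sqrt{K\epsilon}/\|y\|$ gives the fixed mean squared error $\epsilon$ used by Mobahi et al., under which the solution eventually collapses to zero.

Problem (1) is not convex, so we do not require an exact solution. Let $\mathcal J(\theta)$ be the convex hull of the Jacobians of $F$ that backpropagation can return when each ReLU sitting at zero is given slope $0$ or $1$. Let the **residual** $r$ be the unit vector in the direction of $-\nabla_f\mathcal L(y,F(\theta))$. A **student** is any $\theta$ with the following two properties.

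- **(S1) Stationarity.** The constraint in (1) is tight, and $J^Tr=\lambda\theta$ for some $J\in\mathcal J(\theta)$ and $\lambda\ge0$.
- **(S2) No worse than shrinking the teacher.** We have $N(\theta)\le a\,N(\text{teacher})$ for every $a>0$ such that the predictions $ay$ satisfy the constraint.

**Proposition 1.** *Every global minimizer of (1) is a student. So is every local minimizer whose weight norm is at most that of each feasible layerwise rescaling of the teacher.*

Our results hold for any rule that selects students on the basis of the past, even an adversarial one.

### 2.2 Single Neurons and Principal Directions

We call $\theta$ a **single neuron** if, after normalization,

$$W_1=q_1w^T,\qquad W_\ell=q_\ell q_{\ell-1}^T\quad(1<\ell<L),\qquad W_L=b\,q_{L-1}^T$$

for unit vectors $w,b,q_\ell$ with $q_\ell\ge0$ entrywise. Such a network computes $f_\theta(x)=N(\theta)\,b\,\sigma(w^Tx)$ on all of $\mathbb R^d$.

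A unit vector $w$ is a **principal direction** if $u\triangleq\sigma(Xw)$ is nonzero and

$$X^Tu=\|u\|^2\,w .$$

In words, $w$ is an eigenvector of the second moment matrix of the inputs that it activates. We call $X$ **regular** if every principal direction satisfies two nondegeneracy conditions.

- **(R1)** $w^Tx_k\ne0$ for all $k$.
- **(R2)** If $v$ is a unit vector and $\|u\|^2v=\sum_ks_ku_kx_k$ for some $s_k\in\partial\sigma(v^Tx_k)$, then $v=w$.

**Proposition 2.** *Lebesgue-almost every $X$ is regular and has at most $2dK^{d-1}$ principal directions.*

## 3 Self-Distillation

Let $\theta_0$ be any network with $F(\theta_0)\ne0$, for instance one trained on the true labels. Put $\kappa\triangleq B/\rho(\theta_0)\ge1$. In round $t\ge1$ a student $\theta_t$ is trained with tolerance $\eta_t$, and it becomes the next teacher.

### 3.1 A Monotone Quantity

With a fixed kernel the recurrence can be diagonalized. Here we follow the efficiency $\rho$ instead. Its growth is governed by the **misalignment** between the student's residual and its predictions,

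$$\psi\triangleq\Big\|\,r-\frac{F(\theta)}{\|F(\theta)\|}\Big\| .$$

**Proposition 3.** *Let $\theta$ be a student of a teacher $\tilde\theta$ with predictions $y$ and size $\tilde N\le N(\theta_0)$. Then*

1. $N(\theta)\le(1-c\eta)\tilde N$,
2. $\log\rho(\theta)\ge\log\rho(\tilde\theta)+\frac14\eta\psi^2-C\eta\tilde N$,
3. $\big\|F(\theta)/\|F(\theta)\|-y/\|y\|\big\|\le2\eta\psi+C\eta\tilde N$.

*For the squared loss, $c=1$ and $C=0$. For cross-entropy, $c>0$ and $C$ depend only on $B$ and $N(\theta_0)$.*

### 3.2 Evolution of the Basis

Let $d_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of the student's tangent kernel $JJ^T$. Let $z_i=\langle v_i,F\rangle/\|F\|$ be the coefficients of its predictions in this basis. They vanish when $d_i=0$. We measure their **spread** over the spectrum by

$$S\triangleq\min_{\bar d\ge0}\ \sum_{i:\,d_i>0}z_i^2\,\big(1-\bar d/d_i\big)^2 .$$

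The spread is zero exactly when the predictions form one eigenvector.

**Theorem 4.** *For the squared loss, $\sum_t\eta_tS_t\le4\log\kappa$. With constant $\eta$, the average spread over $T$ rounds is therefore at most $4\log\kappa/(\eta T)$.*

Thus the concentration found in Hilbert space survives feature learning. We next ask what it means for the weights.

### 3.3 Breaking Ties

Two equally efficient neurons can coexist forever, as two eigenfunctions with the same eigenvalue can. To break such ties we **nudge** a hidden neuron by a number $s$ with $|s|\le\frac12$. This means multiplying its incoming and outgoing weights by $\sqrt{1+s}$, and then restoring the norm of each layer.

Fix a threshold $\rho_->0$. A **state** is a normalized network $\theta$ with $\rho(\theta)\ge\rho_-$, together with a unit vector $r$ such that $J^Tr=\lambda\theta$ for some $J\in\mathcal J(\theta)$ and $\lambda\ge0$. Let $\mathcal P$ be the set of normalized single neurons with $\rho\ge\rho_-$ whose direction $w$ is principal.

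Progress can stall only at states with small $\psi$. The next three propositions describe these states. Their constants depend on $X$, the architecture and $\rho_-$. First, stalls occur only near finitely many levels of efficiency.

**Proposition 5.** *There are a finite set $\mathcal V\subset\mathbb R$ and an exponent $\alpha\in(0,1)$ such that every state satisfies ${\rm dist}(\rho,\mathcal V)^\alpha\le C\psi$.*

Second, a stall away from the single neurons is unstable.

**Proposition 6.** *For every $\gamma>0$ there is $c_\gamma>0$ with the following property. At every state with $\psi\le c_\gamma$ and ${\rm dist}(\theta,\mathcal P)\ge\gamma$, there are a neuron and a sign such that nudging that neuron by any $s$ of that sign raises $\rho$ by at least $c_\gamma s^2-C\psi$.*

The mechanism works from the top down. The predictions are linear in the gains of the last hidden layer, so their squared norm is convex in these gains. That layer is therefore unstable unless all of its neurons do the same thing. If they do, the residual has one sign, because it is aligned with the predictions. Stationarity then makes all the middle weights nonnegative, which turns the ReLUs above the first layer into identities. The convexity argument now applies to the first layer.

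Third, a stall near a single neuron is exactly a single neuron. No small extra neurons remain.

**Proposition 7.** *If $X$ is regular, there is $\gamma>0$ such that every state with $\psi\le\gamma$ and ${\rm dist}(\theta,\mathcal P)\le\gamma$ is a single neuron.*

### 3.4 Reduction to a Single Neuron

**Tie-breaking rule.** Fix a budget $\zeta>0$, and suppose that $m-1$ nudges have been made so far. After round $t$, with probability $100^{-m}\eta_t$, nudge a uniformly random hidden neuron of $\theta_t$ by $\pm\zeta2^{-m}$, with a uniformly random sign. This step is skipped if $\theta_t$ is a single neuron, because a nudge would not change its function. The resulting network $\tilde\theta_t$ teaches round $t+1$, and $\tilde\theta_0=\theta_0$.

The sizes of all nudges ever made add up to at most $\zeta$. They cannot remove a neuron by themselves.

**Theorem 8.** *Fix an architecture, the inputs, the network $\theta_0$, and either loss. There is $\zeta_0>0$, equal to $1/(8\kappa)$ for the squared loss, such that the following hold for every $\zeta\in(0,\zeta_0]$.*

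**(a)** *Let $X$ be regular and $\eta_t$ be constant. With probability one, all but finitely many students are single neurons. Moreover there are a principal direction $w$ and a unit vector $b$ such that*

$$\frac{f_{\theta_t}(x)}{N(\theta_t)}\ \longrightarrow\ b\,\sigma(w^Tx)\qquad\text{for every }x\in\mathbb R^d. \tag{2}$$

**(b)** *Let $X$ be arbitrary and $\eta_t$ be constant. With probability one, (2) holds at every training input, for some principal direction $w$ and unit vector $b$.*

**(c)** *Let $X$ be regular. For every $\delta>0$ there is a constant $C_\delta$, independent of the tolerances and of the rule selecting students, such that with probability at least $1-\delta$,*

$$\sum_t\eta_t\,\mathbf 1[\theta_t\text{ is not a single neuron}]\ \le\ C_\delta .$$

Part (b) covers first-layer biases, since a constant coordinate may be appended to the inputs.

The list of possible limit directions does not depend on the labels, the loss, the depth or the width. The labels can only influence which member of the list is reached. In particular, eventual under-fitting is unavoidable on any task that needs more than one neuron. A late student ranks the classes in the same order throughout one half-space and gives all classes equal scores on the other.

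### 3.5 The Near-Interpolation Regime

Under a fixed error level $\epsilon$ the process collapses in finite time. Since Theorem 8(c) is uniform in the tolerances, it applies to this scheme too.

**Corollary 9.** *In the setting of Theorem 8, take the squared loss, regular inputs and a fixed error level $\epsilon$. Put $R_0=\|F(\theta_0)\|/\sqrt{K\epsilon}$. There are at most $\kappa R_0$ rounds before collapse. For every $\delta>0$ there is $c_\delta>0$ such that, for all small enough $\epsilon$, at least $c_\delta R_0$ of these rounds produce a single neuron with probability at least $1-\delta$.*

### 3.6 A Guaranteed Rate at Depth Two

For convex regularizers the rate can be made explicit, and ordinary noise in the targets suffices to break ties. Let $\mathcal A$ be a compact symmetric set of *atoms* spanning an $n$-dimensional space, and let $M=\max_{u\in\mathcal A}\|u\|$. Let $\|\cdot\|_{\mathcal A}$ be the norm whose unit ball is the convex hull of $\mathcal A$ [Chandrasekaran et al., 2012]. Starting from $f_0\ne0$ in that space, iterate

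$$y_t=f_{t-1}+\zeta\|f_{t-1}\|\,\xi_t,\qquad f_t\in\arg\min\{\|f\|_{\mathcal A}:\ \|f-y_t\|\le\eta\|y_t\|\},$$

where the $\xi_t$ are independent and uniform on its unit sphere. Take any decomposition $f_t=\|f_t\|_{\mathcal A}\sum_ja_ju_j$ with atoms $u_j$ and convex weights $a_j$. Its distance from a single atom is

$$V_t\triangleq\frac1M\min_{u\in\mathcal A}\sum_ja_j\|u_j-u\| .$$

**Theorem 10.** *For $\eta\in(0,1)$ and $\zeta\in(0,\frac12]$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,V_t\ \le\ \frac{6\sqrt n}{\eta^2}\Big(\frac1{\zeta T}+2\zeta\Big).$$

With $\zeta=T^{-2/3}$, both this average and the total noise variance $T\zeta^2$ decay as $T^{-1/3}$.

For a two-layer network of width greater than $KQ$, weight decay is equivalent to the atomic norm of $\mathcal A=\{\sigma(Xw)b^T:\|w\|=\|b\|=1\}$, and the $u_j$ are the network's neurons. This follows from $\|w\|^2+\|b\|^2\ge2\|w\|\|b\|$ and Carathéodory's theorem (see Bach [2017]). Other choices of $\mathcal A$ show that $\ell_1$ regression is driven toward one feature, and nuclear norm regression toward rank one.

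### 3.7 Self-Distillation versus Early Stopping

One might suspect that a heavily regularized network is a single neuron anyway. For deep networks this is false.

**Proposition 11.** *Let $L\ge3$, $d=2$, $Q=1$ and $K=6$, with all hidden widths at least $18$ and the squared loss. There is a nonempty open set of datasets $(X,y)$ on which no global minimizer of (1) is a single neuron, for any $\eta\in[0,1)$.*

For $\eta\ge1$ the minimizer is zero. A minimizer of the loss plus a weight decay penalty also solves (1) for some $\eta$. So neither a larger tolerance nor a larger penalty yields a single neuron on these datasets, while Theorem 8(a) applies to almost all of them.

### 3.8 Convolutional Extension

Consider bias-free convolutional layers with ReLUs and optional average pooling, followed by global average pooling and a linear head. Channels play the role of neurons, and the tie-breaking step is never skipped. Let $x_{k,p}$ denote the patches of $x_k$.

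**Proposition 12.** *For such a network, with either loss, constant $\eta$ and small enough $\zeta$, the normalized predictions on $x_k$ converge almost surely to $b\sum_p\pi_p\,\sigma(w^Tx_{k,p})$. Here the filter $w$, the vector $b$ and the weights $\pi_p\ge0$ are the same for all $k$.*

## 4 Illustrative Example

Take the inputs $x_1=1$ and $x_2=-1$, which are regular, and the squared loss. Train a two-layer network of width at least two to global optimality. It computes $f_1\sigma(x)+f_2\sigma(-x)$ at weight cost $2(|f_1|+|f_2|)$.

Start from predictions $y_1>y_2>0$. As long as both coefficients stay positive, a round subtracts $\eta\|y\|/\sqrt2$ from each. Their difference is unchanged, while their sum is multiplied by at most $1-\eta$. The second neuron therefore survives for at most

$$\frac1\eta\log\frac{y_1+y_2}{y_1-y_2}$$

rounds. If $y_1=y_2$, every student is a multiple of $|x|$ and keeps both neurons. Hence a theorem that covers every teacher must break ties. Here one nudge of size $s$ is enough, and self-distillation amplifies it into the loss of a neuron within $O(\eta^{-1}\log(1/s))$ rounds.

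## 5 Conclusion

The sparsification that Mobahi et al. found in Hilbert space holds in a stronger form for deep ReLU networks. A kernel model approaches one basis function only in the limit. A network, under either loss and at any depth, becomes exactly one neuron in finite time, and the possible limit directions are set by the unlabeled inputs.

Three questions remain. Does a polynomial rate hold at depth three and beyond? Can tie-breaking be dropped for almost all datasets? What replaces the single neuron in networks with normalization layers or attention?

## A Stationary Points

Let $h^\ell_k$ be the output of layer $\ell$ on $x_k$, with $h^0_k=x_k$. A choice of *gates* is a family of diagonal $0/1$ matrices $D^\ell_k$. An entry is $1$ where the preactivation is positive, $0$ where it is negative, and free where it is zero. Freezing the gates turns $F$ into a polynomial map $F_D$ that is linear in each layer. The set $\mathcal J(\theta)$ is the convex hull of the Jacobians of these maps. Its graph is closed and semialgebraic, and $J\theta=LF$ for every $J\in\mathcal J(\theta)$.

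Define the backward signals $g^L_k=r_k$ and $g^\ell_k=D^\ell_kW_{\ell+1}^Tg^{\ell+1}_k$. A bar denotes the average over gates that defines $J$. Then $J^Tr=\lambda\theta$ reads

$$\lambda W_\ell=\sum_k\bar g^\ell_k\,(h^{\ell-1}_k)^T,\qquad \ell=1,\dots,L. \tag{3}$$

Taking the inner product with $W_\ell$ gives $\lambda\|W_\ell\|^2=\langle r,F\rangle$. So either $\lambda=0$ or all layers have equal norms. In both cases normalization preserves stationarity. A state has $\lambda=\rho(1-\psi^2/2)$, and the set of states is compact and semialgebraic.

Write ${\rm in}_j$ and ${\rm out}_j$ for the incoming and outgoing weights of a hidden neuron $j$ in layer $\ell$. By (3), both $\lambda\|{\rm in}_j\|^2$ and $\lambda\|{\rm out}_j\|^2$ equal $\sum_kh^\ell_k[j]\langle{\rm out}_j,\bar g_k^{\ell+1}\rangle$. So if $\lambda>0$, we have the familiar balance condition (compare Du et al. [2018]),

$$a_j\triangleq\|{\rm in}_j\|^2=\|{\rm out}_j\|^2 .$$

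We call $j$ *live* if $a_j>0$. The gates of the other neurons do not affect (3).

Finally, nudge any normalized network by $s$. Before the layer norms are restored, the predictions move by at most $B|s|$, and the size lies in $[1-|s|,1+|s|]$. Therefore

$$\|F(\text{nudged network})-F(\theta)\|\le4B|s| . \tag{4}$$

## B Proofs

### Proof of Proposition 1

Since $\eta<1$, a feasible network has $F(\theta)\ne0$. At a local minimizer the constraint is tight, because otherwise $\theta$ could be shrunk. Put $G(\theta)=\mathcal L(y,F(\theta))$. The multiplier rule for Lipschitz problems [Clarke, 1983, Theorem 6.1.1] gives $0\in\beta_0\theta+\beta_1\partial G(\theta)$, with $\beta_0,\beta_1\ge0$ not both zero. As $\theta\ne0$, we have $\beta_1>0$.

Near $\theta$, the function $G$ is a continuous selection of the smooth functions $\mathcal L(y,F_D)$, where $D$ ranges over the gates at $\theta$. Hence $\partial G(\theta)$ lies in the convex hull of their gradients. This proves (S1).

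If $ay$ is feasible, the teacher can be rescaled layerwise to have predictions $ay$ and squared weight norm $L(aN(\text{teacher}))^{2/L}$. The AM–GM inequality $N(\theta)\le(\|\theta\|^2/L)^{L/2}$ gives (S2). ∎

### Proof of Proposition 2

Fix a nonempty set $A$ of $m$ indices, and consider the principal directions that activate exactly $A$. They are eigenvectors of $X_A^TX_A$ with positive eigenvalue. For almost every $X_A$ these eigenvalues are simple, so there are at most $d$ candidates, and they depend only on $X_A$. Fubini's theorem gives (R1). The hyperplanes $x_k^\perp$ form at most $2K^{d-1}$ open cells, which gives the count.

Suppose that $v\ne w$ violates (R2). Let $A'=\{k\in A:v^Tx_k>0\}$ and $Z=\{k\in A:v^Tx_k=0\}$. Then $A'\ne A$, because $A'=A$ forces $v=w$. Let $P$ project onto the orthogonal complement of $\{x_k:k\in Z\}$. Since $Pv=v$,

$$\Big\|P\sum_{k\in A'}u_kx_k\Big\|^2=\|u\|^4 . \tag{5}$$

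We show that for fixed $A,A',Z$ this happens only on a null set. Restrict $u$ to $A$ and write $X_A=uw^T+E$, where

$$\|w\|=1,\qquad u\in(0,\infty)^m,\qquad Ew=0,\qquad E^Tu=0 .$$

Such triples form a vector bundle over the pairs $(w,u)$. Its total dimension is $(d-1)+m+(m-1)(d-1)=md$.

On each fiber, the left side of (5) is a rational function of $E$ outside a proper algebraic subset. At $E=0$ we have $\|\sum_{A'}u_kx_k\|=\sum_{A'}u_k^2<\|u\|^2$. As $P$ is a contraction, (5) fails on a neighborhood of $E=0$. So (5) holds only on a null subset of each fiber, and hence of the bundle. The smooth map $(w,u,E)\mapsto X_A\in\mathbb R^{md}$ sends null sets to null sets. ∎

### Proof of Proposition 3

Write $f=F(\theta)$.

*Squared loss.* The predictions $(1-\eta)y$ are feasible, so (S2) gives claim 1. Scale so that $\|y\|=1$. From $y=f+\eta r$ we get

$$(\|f\|+\eta)^2=1+\eta\|f\|\psi^2 .$$

Since $\|f\|+\eta+1\le4$, this implies $\|f\|-(1-\eta)\ge\eta\|f\|\psi^2/4$. Thus

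$$\log\frac{\|f\|}{(1-\eta)\|y\|}\ge\frac{\eta\psi^2}4, \tag{6}$$

and claim 2 follows from claim 1. The unit vector $y$ is at distance $\eta\psi$ from $(\|f\|+\eta)f/\|f\|$, which gives claim 3.

*Cross-entropy.* By (S2) with $a=1$, both $\|y\|$ and $\|f\|$ are at most $B\tilde N$. Put $\nu=e^{2B\tilde N}$. The loss is the Bregman divergence of log-sum-exp, whose Hessian form is the variance under the softmax probabilities. On the convex hull of $0,y,f$ these probabilities are within a factor $\nu$ of $1/Q$. So on centered vectors, $Q$ times the Hessian has spectrum in $[1/\nu,\nu]$. This has four consequences.

- The predictions $(1-\eta/\nu)y$ are feasible. This gives claim 1.
- The number $\eta'\triangleq\|y-f\|/\|y\|$ lies in $[\eta/\nu,\eta\nu]$.
- The residual $r$ is within $2(\nu-1)$ of $(y-f)/\|y-f\|$.
- By convexity, $\frac34\mathcal L(y,0)\le\mathcal L(y,0)-\mathcal L(y,f)\le\nu\|y\|\|f\|/Q$. Hence $\|f\|\ge3\|y\|/(8\nu^2)$.

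Suppose $\nu\le1.2$, so that $\eta'\le0.6$. Apply (6) and the proof of claim 3 with $\eta'$ and $(y-f)/\|y-f\|$ in place of $\eta$ and $r$. Then use $N(\theta)\le(1-\eta/\nu)\tilde N$. As $\nu-1=O(\tilde N)$, these substitutions cost $O(\eta\tilde N)$.

Suppose instead $\nu>1.2$. Then $\tilde N$ is bounded below and $\psi\le2$, so it suffices to prove claims 2 and 3 with errors $O(\eta)$. The bound $\|f\|/\|y\|\ge\max(1-\eta\nu,\,3/(8\nu^2))$ gives $\log(\|f\|/\|y\|)\ge-C\eta$. The direction of the predictions moves by at most $2\eta'\le C\eta$. ∎

### Proof of Theorem 4

Since $J\theta=LF$, the predictions lie in the range of $JJ^T$, and (S1) gives $JJ^Tr=\lambda LF$. So $\langle v_i,r\rangle=\bar d\,z_i/d_i$ whenever $d_i>0$, with $\bar d=\lambda L\|F\|$. Expanding $\psi^2$ in the basis $v_i$ shows that $S\le\psi^2$. Now sum claim 2 of Proposition 3 over the rounds and use $\rho\le B$. ∎

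### Proof of Proposition 5

This is a Łojasiewicz inequality of the type studied by Bolte et al. [2007]. We derive it from three standard facts [Bochnak et al., 1998]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic curve is $C^1$ outside a finite set.
- A bounded semialgebraic curve has one-sided convergent Puiseux expansions with nonnegative exponents.

For each value $v$ taken by $\rho$ on the states, select semialgebraically a state $(\theta(v),r(v))$ that minimizes $\psi$ subject to $\rho=v$. Remove a finite set $\mathcal V$ of values, including all endpoints, so that the rest is a union of open intervals on which $\theta(v)$ is $C^1$ and every preactivation has constant sign ($+$, $-$ or $0$).

On such an interval $F(\theta(v))=F_D(\theta(v))$ for every choice of gates. Hence $dF/dv=J\theta'$ for every $J\in\mathcal J(\theta(v))$. For the $J$ that witnesses stationarity, $\langle r,J\theta'\rangle=\lambda\langle\theta,\theta'\rangle=0$. Therefore

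$$1=\frac{d\|F\|}{dv}=\Big\langle\frac F\rho-r,\ J\theta'\Big\rangle\le C\,\psi(v)\,\|\theta'(v)\| .$$

The Puiseux expansions give $\|\theta'(v)\|\le C\,{\rm dist}(v,\mathcal V)^{-\alpha}$ for some $\alpha\in(0,1)$. Since $\psi(v)$ is minimal, the inequality follows for all states. ∎

### Proof of Proposition 6

We may assume $\psi\le1$. Then $\lambda\ge\rho_-/2$ and the neurons are balanced.

*Step 1: the last hidden layer.* Let $j$ be a neuron in this layer, with output vector $h_j\in\mathbb R^K$. Put $F_j=h_j\,{\rm out}_j^T$ and $E_j=F_j-a_jF$. After a nudge by $s$, the predictions are

$$\frac{F+sF_j}{1+sa_j}=F+\frac{s}{1+sa_j}E_j . \tag{7}$$

Choose the sign so that $s\langle F,E_j\rangle\ge0$. Then $\rho$ increases by at least $cs^2\|E_j\|^2$.

*Step 2: the first layer.* Call the state *coherent* if the columns of $W_L$ have pairwise nonnegative inner products. In that case $W_L^Tf_\theta(x_k)\ge0$ entrywise for every $k$.

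We claim that in a coherent state the negative parts of $W_{L-1},\dots,W_2$ are $O(\psi)$. Argue by downward induction on $\ell$. In the backward signals of (3), replace $r$ by $F/\rho$, and replace $W_{\ell+1},\dots,W_{L-1}$ by their positive parts. This changes the right side by $O(\psi)$. It also makes the right side entrywise nonnegative, because $h_k^{\ell-1}\ge0$ for $\ell\ge2$. The claim follows.

So all preactivations in layers $2,\dots,L-1$ are at least $-O(\psi)$, both before and after a nudge in the first layer. Deleting those ReLUs changes the predictions by $O(\psi)$. For a first-layer neuron $j$, put

$$F_j=\sigma(X\,{\rm in}_j)\,(W_L\cdots W_3\,{\rm out}_j)^T,\qquad E_j=F_j-a_jF .$$

Then (7) holds up to $O(\psi)$, and a nudge of the right sign gains at least $cs^2\|E_j\|^2-C\psi$.

*Step 3: some $E_j$ is large.* Let $e$ be the maximum of $\|E_j\|$ over the last hidden layer and, if the state is coherent, over the first layer as well. It suffices to bound $e$ from below when $\psi$ is small and ${\rm dist}(\theta,\mathcal P)\ge\gamma$. If this fails, there is a convergent sequence of states with $\psi\to0$, $e\to0$ and ${\rm dist}(\theta,\mathcal P)\ge\gamma$. We show that its limit lies in $\mathcal P$, which is a contradiction.

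In the limit, $r=F/\rho$ and $\lambda=\rho$. Also $F=F_j/a_j$ for a live neuron $j$ of the last hidden layer. Hence $F=ub^T$ with $u\ge0$ and $\|b\|=1$.

Along the sequence, (3) shows that each live neuron of that layer satisfies

$$\lambda\,{\rm out}_j/\sqrt{a_j}=r^Th_j/\sqrt{a_j}.$$

The vectors $h_j/\sqrt{a_j}$ are bounded and nonnegative, so every limit point of the right side is a nonnegative multiple of $b$. Thus the unit vectors ${\rm out}_j/\sqrt{a_j}$ tend to $b$, even if $a_j\to0$. The states are therefore eventually coherent, and Step 2 applies to them. The limit then satisfies

$$W_L=b\beta^T\text{ with }\beta\ge0,\qquad W_2,\dots,W_{L-1}\ge0,\qquad F_j=a_jF\text{ in the first layer}. \tag{8}$$

Now work in the limit, and take $k$ with $u_k>0$. By (8), every live first-layer neuron has positive preactivation on $x_k$. A live neuron in a higher layer has a nonzero, nonnegative incoming row supported on live neurons. By induction its preactivation is positive too. So all relevant gates equal one, and

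$$g^\ell_k=(u_k/\rho)\,W_{\ell+1}^T\cdots W_L^T\,b .$$

This formula also holds when $u_k=0$, since then $r_k=0$. Equation (3) becomes

$$\rho^2W_\ell=\big(W_{\ell+1}^T\cdots W_L^Tb\big)\Big(\sum_ku_kh_k^{\ell-1}\Big)^T .$$

Each layer has rank one, and each factor indexed by hidden neurons is nonnegative. By balance, the left unit factor of $W_\ell$ equals the right unit factor of $W_{\ell+1}$. So the limit is a single neuron, and $u=\sigma(Xw)$. The case $\ell=1$ reads $\rho^2w=X^Tu$, so $w$ is principal. ∎

### Proof of Proposition 7

By compactness, it suffices to consider a sequence of states with $\psi\to0$ whose networks converge to a point of $\mathcal P$, and to show that they are eventually single neurons. Let the limit have vectors $w,q_1,\dots,q_{L-1}$ and $q_L\triangleq b$. Put $u=\sigma(Xw)$, $\rho=\|u\|$ and $A=\{k:u_k>0\}$. Then $r\to ub^T/\rho$ and $\lambda\to\rho$. Uniformly over choices of gates,

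$$g^\ell_k\to(u_k/\rho)\,q_\ell . \tag{9}$$

For $k\notin A$ this holds because $r_k\to0$. For $k\in A$ it follows by downward induction, since the gates on the support of $q_\ell$ are eventually one.

*Step 1: every live neuron aligns, however small it is.* Take a neuron in layer $\ell$ that is live along a subsequence. Pass to a further subsequence on which ${\rm in}_j/\sqrt{a_j}\to v$ and ${\rm out}_j/\sqrt{a_j}\to o$. Divide column $j$ of equation (3) for $W_{\ell+1}$ by $\sqrt{a_j}$, and use (9). In the limit,

$$\rho^2\,o=\Big(\sum_ku_k\,\sigma(v^Th_k^{\ell-1})\Big)\,q_{\ell+1}.$$

Hence $o=q_{\ell+1}$ and the sum equals $\rho^2$.

If $\ell\ge2$, the limit has $h_k^{\ell-1}=u_kq_{\ell-1}$. So $\sigma(v^Tq_{\ell-1})=1$, which means $v=q_{\ell-1}$.

If $\ell=1$, divide row $j$ of equation (3) for $W_1$ by $\sqrt{a_j}$. Use (9) and $o=q_2$, and let $s_k$ be a limit point of the neuron's averaged gate on $x_k$. This gives $\rho^2v=\sum_ks_ku_kx_k$ with $s_k\in\partial\sigma(v^Tx_k)$. By (R2), $v=w$.

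*Step 2: the network is linear on $A$.* By Step 1 and (R1), eventually every live neuron has positive preactivation on $A$, and every live first-layer neuron has negative preactivation outside $A$. Inputs outside $A$ then contribute nothing to (3), which becomes

$$\lambda W_\ell=(W_L\cdots W_{\ell+1})^T\,\Gamma\,(W_{\ell-1}\cdots W_1)^T,\qquad \Gamma\triangleq\sum_{k\in A}r_kx_k^T\ \to\ \rho\,bw^T .$$

It follows that $W_\ell W_\ell^T=W_{\ell+1}^TW_{\ell+1}$. So all layers have the same nonzero singular values.

Let $\omega(\cdot)$ be the product of the two largest singular values, padded with zeros if needed. It is the operator norm of the second exterior power, so it is submultiplicative. The equation for $\ell=1$ gives

$$\lambda^2\,\omega(W_1)\le\omega(W_1)^{L-1}\,\omega(\Gamma)\le\omega(W_1)\,\omega(\Gamma).$$

Since $\omega(\Gamma)\to0$ and $\lambda\to\rho>0$, eventually $\omega(W_1)=0$. All layers then have rank one, and adjacent layers share their singular vectors. The hidden singular vectors can be taken nonnegative, because all live neurons are active on $A$. ∎

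### Proof of Theorem 8

In Steps 1–4, no constant depends on the tolerances or on the rule selecting students. Put $\tau_t=\sum_{i\le t}\eta_i$ and $N_t=N(\theta_t)=N(\tilde\theta_t)$. We identify students with their normalizations when we speak of states.

*Step 1: bounds on every trajectory.* Claim 1 of Proposition 3 gives

$$\sum_{i>t}\eta_iN_{i-1}\le CN_t\le Ce^{-c\tau_t}. \tag{10}$$

So the error terms in claim 2 sum to at most a constant $C_1$, which is zero for the squared loss. Set

$$\zeta_0=e^{-C_1}/(8\kappa),\qquad \rho_-=e^{-C_1}\rho(\theta_0)/2 .$$

By (4), all nudges together lower $\rho$ by at most $4B\zeta\le\rho_-$. Hence every teacher and every student has efficiency at least $\rho_-$, and every student is a state. Claim 2 now gives

$$\rho(\theta_t)\ge\rho(\tilde\theta_{t-1})+c\,\eta_t\psi_t^2-C\eta_tN_{t-1},\qquad\text{and so}\qquad\sum_t\eta_t\psi_t^2\le C. \tag{11}$$

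*Step 2: late nudges happen at stalls.* Let $t_m$ be the round of the $m$-th nudge, if there is one. Call this nudge *timely* if $\psi_{t_m}\le8^{-m}$ and $\tau_{t_m}\ge2^m$. By (11), the rounds that violate either inequality have total tolerance at most $C64^m+2^m$. So the probability that nudge $m$ occurs and is not timely is at most $100^{-m}(C64^m+2^m)$, which is summable.

Let $\mathcal G_m$ be the event that all nudges of index at least $m$ are timely. Then $\Pr(\mathcal G_m)\to1$, uniformly in the tolerances and the selection rule.

*Step 3: few nudges happen far from $\mathcal P$.* Fix $\gamma>0$. Call a nudge *far* if Proposition 6 applies to its state. Call a far nudge *lucky* if it picks the neuron and sign given by that proposition. Given the past, a far nudge is lucky with probability at least $1/(2H)$.

By Proposition 5, at a timely nudge $m$ the efficiency is within $C8^{-m}$ of some level $v_m\in\mathcal V$. Suppose that nudges $m$ and $m+1$ are both timely. By (4), (10) and (11),

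$$v_{m+1}-v_m\ge-4B\zeta2^{-m}-C8^{-m}-Ce^{-c2^m}.$$

If nudge $m$ is lucky, Proposition 6 gives instead

$$v_{m+1}-v_m\ge c_\gamma\zeta^24^{-m}-C8^{-m}-Ce^{-c2^m}.$$

Since $\mathcal V$ is finite, there is a deterministic $m_0$ beyond which the first inequality forces $v_{m+1}\ge v_m$ and the second forces $v_{m+1}>v_m$. So for $m\ge m_0$, on $\mathcal G_m$ at most $|\mathcal V|$ nudges of index at least $m$ are lucky. Therefore

$$\Pr\big(\mathcal G_m,\text{ and at least }n\text{ far nudges have index}\ge m\big)\le\Pr\big({\rm Bin}(n,\tfrac1{2H})\le|\mathcal V|\big). \tag{12}$$

The right side tends to zero as $n\to\infty$.

*Step 4: proof of (c).* Take $\gamma$ from Proposition 7. Single neurons are never nudged, so every timely nudge of large enough index is far. By Step 2 and (12), there is a deterministic $m_1$ such that fewer than $m_1$ nudges occur, with probability at least $1-\delta/2$.

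Let $U_m$ be the sum of $\eta_t$ over the rounds in which $\theta_t$ is not a single neuron and exactly $m-1$ nudges have been made. Then $100^{-m}\,\mathbb EU_m$ is the probability that nudge $m$ occurs. Hence $\mathbb EU_m\le100^m$. Markov's inequality for $U_1+\dots+U_{m_1}$ proves (c).

*Step 5: the predictions converge.* From now on $\eta$ is constant, and constants may depend on it. By (4), (10) and (11), $\psi_t\to0$ and $\rho(\theta_t)$ converges to some $\rho_\infty$. Put $\Delta_t=\rho_\infty-\rho(\theta_t)$. Proposition 5 shows that $\rho_\infty\in\mathcal V$ and that $|\Delta_t|^\alpha\le C\psi_t$ for large $t$.

Let $e_t$ be a large constant times the sum of $N_{t-1}$ and the size of any nudge applied to $\theta_{t-1}$. Every positive power of $e_t$ is summable, and

$$\Delta_{t-1}+e_t-\Delta_t\ge c\psi_t^2 .$$

Let $\phi(z)={\rm sign}(z)|z|^{1-\alpha}$. It satisfies $\phi(z+e)\le\phi(z)+2e^{1-\alpha}$ for $e\ge0$, and $\phi'(z)=(1-\alpha)|z|^{-\alpha}$. So for large $t$,

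$$\phi(\Delta_{t-1})-\phi(\Delta_t)+2e_t^{1-\alpha}\ \ge\ \phi(\Delta_{t-1}+e_t)-\phi(\Delta_t)\ \ge\ \frac{c\,\psi_t^2}{\psi_{t-1}+\psi_t+e_t^\alpha}.$$

The right side is therefore summable. By Cauchy–Schwarz, the partial sums $\Sigma$ of $\sum_t\psi_t$ satisfy $\Sigma^2\le C'(2\Sigma+C')$, with $C'$ finite on each trajectory. Hence $\sum_t\psi_t<\infty$. Claim 3 of Proposition 3 and (4) show that the direction of $F(\theta_t)$ converges. Since $\rho(\theta_t)$ converges, so does $F(\theta_t)/N_t$.

*Step 6: proof of (b) and (a).* We claim that almost surely a subsequence of the students approaches $\mathcal P$.

If there are infinitely many nudges, apply Step 2 and (12) with $\gamma=1,\frac12,\frac13,\dots$. For each $\gamma$ only finitely many nudges are far. Since $\psi_t\to0$, the claim follows.

If there are finitely many nudges, then all late students are single neurons, because each $U_m$ is almost surely finite. Their limit points are single neurons with $\psi=0$. For these, equation (3) with $\ell=1$ reads $\rho^2w=X^Tu$, so they lie in $\mathcal P$.

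Together with Step 5, the claim proves (b).

For regular $X$, part (c) shows that almost surely all late students are single neurons. All their limit points lie in $\mathcal P$ and have the same predictions $ub^T$. These predictions determine $b$ and $w=X^Tu/\|u\|^2$. This proves (2) on all of $\mathbb R^d$, and hence (a). ∎

### Proof of Corollary 9

Each round lowers the size by at least $\eta_tN_{t-1}=\sqrt{K\epsilon}/\rho(\tilde\theta_{t-1})\ge\sqrt{K\epsilon}/B$. So there are at most $BN_0/\sqrt{K\epsilon}=\kappa R_0$ rounds.

A round with $\eta_t\le\frac12$ multiplies $\|F\|$ by at least $1-\eta_t\ge e^{-2\eta_t}$. By (4), all nudges together multiply it by at least $e^{-4B\zeta/\rho_-}\ge e^{-1}$. Let $\epsilon$ be so small that $e^{2C_\delta+3}/R_0\le\frac12$. By induction,

$$\eta_t\le e^{2C_\delta+3}/R_0\qquad\text{as long as}\quad\tau_{t-1}<C_\delta+1 .$$

In particular, $\tau_t$ reaches $C_\delta+1$ before collapse. On the event in Theorem 8(c), the single-neuron rounds up to that time have total tolerance at least one. There are therefore at least $e^{-2C_\delta-3}R_0$ of them. ∎

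### Proof of Theorem 10

Scale so that $M=1$. Let $h(x)=\max_{u\in\mathcal A}\langle u,x\rangle$ be the dual norm. It is 1-Lipschitz. Put

$$x_t=\frac{f_t}{\|f_t\|},\qquad v_t=\sum_ja_ju_j,\qquad D_t=h(x_t)-\|v_t\|,\qquad g_t=\frac{h(y_t)}{\|y_t\|},\qquad\beta=\frac{\eta^2}2 .$$

Then $g_t\in[0,1]$. Also $D_t\ge0$, since $\|v_t\|=\langle v_t,x_t\rangle$.

*Training raises the dual norm.* The point $f_t$ is the projection of $y_t$ onto the atomic ball of radius $\|f_t\|_{\mathcal A}$, since a closer point could be shrunk and remain feasible. Therefore $h(y_t-f_t)=\langle y_t-f_t,v_t\rangle\ge0$. As $\|y_t-f_t\|=\eta\|y_t\|$, this gives

$$\|f_t\|\le\sqrt{1-\eta^2}\,\|y_t\|\le(1-\beta)\|y_t\| .$$

By the triangle inequality,

$$h(y_t)\le h(f_t)+\langle y_t-f_t,v_t\rangle\le\|f_t\|D_t+\|y_t\|\,\|v_t\| .$$

Dividing by $\|y_t\|$ yields

$$h(x_t)\ge g_t+\beta D_t. \tag{13}$$

*Noise raises it unless the atoms agree.* Condition on the past, and write $x=x_t$ and $\xi=\xi_{t+1}$. Let $u^*$ attain $h(x)$, and put $\Delta_j=h(x)-\langle u_j,x\rangle\ge0$. Then $\sum_ja_j\Delta_j=D_t$. For every $j$,

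$$h(x+\zeta\xi)-\langle u^*,x+\zeta\xi\rangle\ \ge\ \big(\zeta\langle u_j-u^*,\xi\rangle-\Delta_j\big)_+\ \ge\ \beta\big(\zeta\langle u_j-u^*,\xi\rangle_+-\Delta_j\big).$$

Average over $j$ with weights $a_j$, and use $\mathbb E\langle z,\xi\rangle_+\ge\|z\|/(3\sqrt n)$. With (13), this gives

$$\mathbb E\,h(x+\zeta\xi)\ge h(x)-\beta D_t+\frac{\beta\zeta V_t}{3\sqrt n}\ge g_t+\frac{\beta\zeta V_t}{3\sqrt n}.$$

*Normalization costs little.* By convexity, $\|x+\zeta\xi\|^{-1}\ge1-\zeta\langle x,\xi\rangle-\zeta^2/2$. We also have $\mathbb E\langle x,\xi\rangle=0$, $|h(x+\zeta\xi)-h(x)|\le\zeta$ and $0\le h(x+\zeta\xi)\le\frac32$. Hence

$$\mathbb E\,g_{t+1}\ge\mathbb E\,h(x+\zeta\xi)-2\zeta^2\ge g_t+\frac{\beta\zeta V_t}{3\sqrt n}-2\zeta^2 .$$

Take expectations, sum over $t\le T$, and use $g_{T+1}-g_1\le1$. ∎

### Proof of Proposition 11

Let $x_k$ be the unit vector at angle $k\pi/3$ and let $y_k=(-1)^k$, for $k=1,\dots,6$. Antipodal points have opposite labels, and $\sigma(z)-\sigma(-z)=z$. So for every $w$,

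$$\langle y,\sigma(Xw)\rangle=w^T(x_2+x_4+x_6)=0 .$$

Let $n_k$ be a unit normal to $x_k$. The function

$$x\mapsto\sigma\big(\sigma(x_k^Tx)-\sigma(n_k^Tx)-\sigma(-n_k^Tx)\big)$$

equals $1$ at $x_k$ and $0$ at the other five points. Linear combinations of these six functions, padded with identity layers, interpolate every dataset in a neighborhood of $(X,y)$. The interpolants have size at most some constant $N^*$.

Let $\theta$ be a global minimizer of (1) for a dataset in this neighborhood. Comparison with the shrunken interpolant gives $N(\theta)\le(1-\eta)N^*$. Feasibility gives $\langle y,F(\theta)\rangle\ge(1-\eta)\|y\|^2$. So for every $\eta\in[0,1)$,

$$\langle y,F(\theta)\rangle/N(\theta)\ge\|y\|^2/N^* .$$

For a single neuron the left side is $\pm\langle y,\sigma(Xw)\rangle$. This tends to zero, uniformly over unit vectors $w$, as the neighborhood shrinks. ∎

### Proof of Proposition 12

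Propositions 1, 3 and 5 use only that $F$ is continuous, is linear in each layer once the gates are frozen, and satisfies $\|F\|\le BN$ for some constant $B$. These facts hold for the convolutional network. So do (4), after enlarging $B$, and the balance of each channel.

Convolution and average pooling are multilinear operations with nonnegative coefficients. Hence the proof of Proposition 6 is unchanged up to (8), with $h_j$ denoting the pooled output of channel $j$. In Step 2 of that proof, $F_j$ is again the contribution of first-layer channel $j$ once the upper ReLUs are deleted.

Apply (8) to a first-layer channel with $a_j\ge1/H$. It shows that the limit predictions $F=F_j/a_j$ have the stated form, with $\|w\|=\|b\|=1$ and $0\le\pi_p\le C$. So Proposition 6 holds with $\mathcal P$ replaced by the compact set of normalized networks whose predictions have this form.

Steps 1–3 and 5 of the proof of Theorem 8 now apply unchanged. Since no nudge is skipped, there are almost surely infinitely many, and the first case of Step 6 completes the proof. ∎
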